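\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cC}{\mathscr{C}}

\title{Equilibrium in Machine Games:\\ A Proof without Real Closed Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern and Pass showed that a Bayesian machine game with finitely many
types and with computable probabilities and utilities has a Nash
equilibrium, provided that computation is free and the players may use
any Turing machine that obeys a given bound on output length. Their proof
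depends on the Tarski--Seidenberg transfer principle and on the theorem
that the computable numbers form a real closed field. We give a short
proof that uses neither. It starts from any equilibrium of the underlying
finite game, writes it as a computable analytic function of as few real
parameters as possible, and rounds the parameters to rationals. Only
Nash's theorem and textbook analysis are assumed. The argument also gives
their companion theorem, for computable games with finitely many types in
which players randomize for free over finitely many deterministic machines.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that Alice and Bob each name a bit. Bob pays Alice $1$ if both
name $0$, pays her $\alpha>0$ if both name $1$, and otherwise pays
nothing. In the only equilibrium, each names $0$ with probability
$\alpha/(1+\alpha)$. Now let each of them delegate the choice to a Turing
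machine that tosses fair coins and outputs a bit with probability~$1$.
Such machines can play the equilibrium exactly when $\alpha$ is a
computable number. Here a formula shows that computable payoffs lead to
computable probabilities. In a larger game there may be no formula, and
there may be a continuum of equilibria, most of which no machine can play.

\citet{HP} proved that a playable equilibrium exists all the same. Their
main existence theorem says that a computable Bayesian machine game with
finitely many types has a Nash equilibrium if computation is free and the
players choose among all machines with a given bound on output length. A
companion theorem allows computation to be costly, when the players
randomize for free over a finite set of deterministic machines. The
difficulty in both is to pass from the equilibrium supplied by
\citet{Nash} to one with computable probabilities. This is not a general
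feature of fixed-point arguments: by examples of Orevkov and Baigger, a
computable map of the square to itself need not have a computable fixed
point (see \citealp{Potgieter}).

The usual tools for this step come from real algebraic geometry. Following
\citet{LM}, Halpern and Pass describe the equilibria by polynomial
inequalities. They then invoke two results, that the computable numbers
form a real closed field, and that solvability transfers between real
closed fields \citep{Tarski}. \citet{CP}, who study the finer question of
how hard it is to find an equilibrium from the payoffs, use cylindrical
algebraic decomposition. Tarski's theorem does have elementary proofs
(see, for example, \citealp{MO}), but these keep track of the signs of a
growing family of polynomials for all values of the remaining variables.%
\footnote{Halpern and Pass also credit \citet{Prasad} with the existence
of computable equilibria in normal-form games with computable payoffs. We
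know that paper only through their account.}

Our proof looks only at a neighborhood of one equilibrium $x$. Write
$x=\psi(z)$, where $\psi$ is computable and analytic near $z$, and $z$ has
as few coordinates as possible. An equilibrium constraint that is tight at
$z$ must remain tight near $z$, since otherwise we could solve for one
coordinate in terms of the rest. A constraint that is slack remains slack
by continuity. So $\psi(q)$ is a computable equilibrium for every rational
point $q$ close to $z$. The full argument takes about a page, and it
replaces both of the results that Halpern and Pass invoke. It uses no
field theory, no division or root counting for polynomials, and no
quantifier elimination.

The ingredients are old. Differentiating an analytic function until the
implicit function theorem applies is a classical device; \citet{Mityagin}
uses it to show that zero sets have measure zero. A smallest set of
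parameters is an analytic version of a transcendence basis, and is close
to the generic points that \citet{Wilkie} studies for classes of functions
closed under composition, differentiation, and implicit definition. That
derivatives and implicit functions of smooth computable functions are
computable is well known \citep{PR,Ziegler,McNicholl}; we prove the case
that we need. The passage from a computable mixed strategy to a machine
is that of Halpern and Pass. What we add is the observation that rounding
a smallest set of parameters is enough to prove their theorems.

\paragraph{Paper Outline}
Section~\ref{sec:framework} recalls the model.
Section~\ref{sec:rounding} contains the rounding argument, and
Section~\ref{sec:existence} derives the two existence theorems from it.
Section~\ref{sec:conclusion} comments on the reach of the method.

\section{Bayesian Machine Games}\label{sec:framework}

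The definitions in this section are those of \citet{HP}. A machine $M$
receives a type $t\in\{0,1\}^*$ and an infinite string $r$ of fair coin
tosses. Its output $M(t;r)$ is its action.

\begin{dfn}[Bayesian machine game]
A \emph{Bayesian machine game} $G=([m],\M,T,\Pr,\vec{\cC},\vec u)$ has
players $1,\ldots,m$, a set $\M$ of available machines, and a distribution
$\Pr$ on a set $T\subseteq(\{0,1\}^*)^{m+1}$ of type profiles, whose last
coordinate belongs to nature. Player $i$ has a complexity function
$\cC_i(M,t;r)\in\N$, which depends on $r$ only through the bits that $M$
reads, and a utility $u_i(\vec t,\vec a,\vec c)\in\R$, which is a function
of the profiles of types, actions, and complexities.
\end{dfn}

If the players choose $\vec M\in\M^m$, then $\vec t$ is drawn from $\Pr$,
strings $r_1,\ldots,r_m$ are drawn independently of $\vec t$ and of each
other, and we set $a_j=M_j(t_j;r_j)$ and $c_j=\cC_j(M_j,t_j;r_j)$. Let
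$U_i(\vec M)$ be the expectation of $u_i(\vec t,\vec a,\vec c)$. The
profile $\vec M$ is a \emph{Nash equilibrium} if
$U_i(\vec M)\ge U_i(M',\vec M_{-i})$ for all $i$ and all $M'\in\M$.

Runs that do not halt can be treated in two ways. One can give them a
special output $\omega$, which then counts as an action. Or one can admit
only machines that halt with probability $1$, and ignore the remaining
runs. Our proofs work under either convention.

A real number is \emph{computable} if some Turing machine, given $k$,
outputs a rational within $2^{-k}$ of it. A vector is computable if its
coordinates are. The game $G$ is \emph{computable} if each of the numbers
$\Pr(\vec t)$ and $u_i(\vec t,\vec a,\vec c)$ is computable.

\section{Computable Equilibria by Rounding}\label{sec:rounding}

We first say which functions may be used to parametrize a point.

\begin{dfn}[Effective function]
A real function $f$ defined near $z\in\R^d$ is \emph{effective at $z$} if,
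on some neighborhood of $z$,
\begin{itemize}
\item $f$ is \emph{analytic}: it is the sum of a convergent power series
centered at $z$; and
\item $f$ is \emph{computable}: there is a Turing machine that, given $k$
and an oracle for rational approximations of any requested accuracy to a
point $y$ of the neighborhood, outputs a rational within $2^{-k}$ of $f(y)$.
\end{itemize}
A map into $\R^n$ is effective at $z$ if its components are.
\end{dfn}

Neither $z$ nor the coefficients of the series have to be computable. We
allow $d=0$; the space $\R^0$ is a single rational point, and an effective
function on it is a computable number.

A polynomial with computable coefficients is effective everywhere. A
function that is effective at $z$ takes computable values at all rational
points near $z$. If $\psi$ is effective at $z$ and $f$ is effective at
$\psi(z)$, then $f\circ\psi$ is effective at $z$, since it is analytic and
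the machine for $\psi$ can serve as the oracle for the machine for $f$. We
need two more closure properties. The second is the implicit function
theorem, whose usual proof by iteration is already an algorithm.

\begin{lemma}\label{lem:closure}
Let $g$ be effective at $z=(z',z_d)\in\R^{d-1}\times\R$.
\begin{enumerate}
\item[(a)] Each partial derivative $\partial_jg$ is effective at $z$.
\item[(b)] If $g(z)=0$ and $\partial_dg(z)\ne0$, then $z_d=\varphi(z')$
for some function $\varphi$ that is effective at $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The derivative is analytic. Let $L$ be an integer that bounds
$|\partial_j^2g|$ near $z$. There is a rational $h_0>0$ such that, for all
$y$ near $z$ and all $0<h<h_0$, the quotient $(g(y+he_j)-g(y))/h$ is
within $Lh$ of $\partial_jg(y)$. A machine with $L$ and $h_0$ built in
approximates $\partial_jg(y)$ by evaluating this quotient at a small
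rational $h$.

(b) Choose a rational $c$ with $|1-c\,\partial_dg(z)|<1/2$, and put
\[
\Phi(y,w)=w-c\,g(y,w),
\]
where $y$ stands for the first $d-1$ variables. The power series of $g$
extends $\Phi$ holomorphically to a complex neighborhood of $z$. Take this
neighborhood so small that $|\partial_w\Phi|\le1/2$ on it and that the
machine for $g$ works at all its real points. It contains a set
$V\times D$, where $V\subseteq\C^{d-1}$ is an open ball around $z'$ and
$D=\{w\in\C:|w-z_d|\le\rho\}$ with $0<\rho\le1/2$. Since $\Phi(z)=z_d$, we
can shrink $V$ so that $|\Phi(y,z_d)-z_d|\le\rho/2$ for all $y\in V$.

For each $y\in V$, the map $\Phi(y,\cdot)$ now sends $D$ into itself and
contracts distances by a factor of $1/2$. Let $\varphi(y)$ be its unique
fixed point; then $\varphi(z')=z_d$. Let $\varphi_0$ be a rational
constant in $D$, and let $\varphi_{k+1}(y)=\Phi(y,\varphi_k(y))$, so that
\[
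|\varphi_k(y)-\varphi(y)|\le2^{-k}\qquad\text{for all }y\in V.
\]
Each $\varphi_k$ is holomorphic on $V$ and real at real points. A uniform
limit of holomorphic functions is holomorphic, so the same is true of
$\varphi$. For real $y\in V$, we can approximate $\varphi_k(y)$ to any
accuracy by nesting $k$ copies of the machine for $\Phi$. By the displayed
bound, $\varphi$ is computable near $z'$.
\end{proof}

Here is the rounding argument. By the \emph{sign} of a number we mean
whether it is positive, negative, or zero.

\begin{proposition}\label{prop:round}
If $p_1,\ldots,p_\ell$ are effective at $x\in\R^n$, then there are
computable points arbitrarily close to $x$ at which each $p_j$ has the
same sign as at $x$.
\end{proposition}

\begin{proof}
Write $x=\psi(z)$, where $z\in\R^d$, the map $\psi$ is effective at $z$,
and $d\ge0$ is as small as possible. There is at least one such
representation, since we can take $z=x$ and $\psi$ to be the identity.

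We claim that if $f$ is effective at $z$ and $f(z)=0$, then $f$ vanishes
on a neighborhood of $z$. Suppose not. As $f$ is analytic, some iterated
partial derivative of $f$ is nonzero at $z$. Take one of least order. Its
order is positive, so after renumbering the coordinates we can write it as
$\partial_dg$, where $g$ is a derivative of $f$ of order one less
(possibly $f$ itself). Thus $g(z)=0$ and $\partial_dg(z)\ne0$. By
Lemma~\ref{lem:closure}(a), $g$ is effective at $z$. By
Lemma~\ref{lem:closure}(b), $z_d=\varphi(z')$ with $\varphi$ effective at
$z'$. But then $x=\psi(z',\varphi(z'))$ is a representation with $d-1$
parameters. This contradiction proves the claim.

Each function $p_j\circ\psi$ therefore has constant sign near $z$: by the
claim if it is zero at $z$, and by continuity if it is not. For every
rational point $q$ close enough to $z$, the point $\psi(q)$ is computable
and gives each $p_j$ the required sign. Finally, $\psi(q)\to x$ as $q\to z$.
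\end{proof}

\begin{corollary}\label{cor:nash}
Every finite normal-form game with computable payoffs has a Nash
equilibrium in which all probabilities are computable.
\end{corollary}

\begin{proof}
Let $x_{i,s}$ be the probability that player $i$ assigns to the pure
strategy $s$. The expected payoff $v_i(x)$ is a polynomial in these
variables with computable coefficients. A vector $x$ is an equilibrium if
and only if, for all $i$ and $s$,
\[
x_{i,s}\ge0,\qquad \sum_{s'}x_{i,s'}-1=0,\qquad
v_i(x)-v_i(s,x_{-i})\ge0.
\]
Every finite game has an equilibrium in mixed strategies \citep{Nash}.
Apply Proposition~\ref{prop:round} to this equilibrium and to the
polynomials on the left-hand sides.
\end{proof}

\section{The Existence of Nash Equilibrium in Machine Games}
\label{sec:existence}

To turn a computable mixed strategy into a machine, we use the standard
sampling procedure, as Halpern and Pass do.

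\begin{lemma}\label{lem:sample}
For every computable probability vector $(\pi_1,\ldots,\pi_N)$, there is a
machine that halts with probability $1$ and outputs $j$ with probability
$\pi_j$.
\end{lemma}

\begin{proof}
Let $b_j=\pi_1+\cdots+\pi_j$, with $b_0=0$. Regard the coin tosses as the
binary digits of a number $\xi$, which is uniform in $[0,1]$. The machine
approximates $\xi,b_0,\ldots,b_N$ more and more closely, and outputs $j$
once the approximations show that $b_{j-1}<\xi<b_j$. If these strict
inequalities hold, it eventually detects them. They hold with probability
$\pi_j$, and these probabilities sum to $1$.
\end{proof}

Given $B:\N\to\N$, a machine is \emph{$B$-bounded} if every string that it
outputs on a type $t$ has length at most $B(|t|)$. A game is
\emph{computationally cheap} if the utilities do not depend on the
complexities; we then write them as $u_i(\vec t,\vec a)$. The following is
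the main existence theorem of \citet[Theorem~5.3]{HP}.

\begin{thm}\label{thm:cheap}
Let $G$ be a computable, computationally cheap Bayesian machine game with
a finite type space, in which $\M$ is the set of $B$-bounded machines for
some function $B$. Then $G$ has a Nash equilibrium.
\end{thm}

\begin{proof}
Let $T_i$ be the set of types of player $i$ that occur in $T$. Let $S_i$
be the finite set of functions that assign to each $t\in T_i$ a string of
length at most $B(|t|)$, or $\omega$ if that counts as an action. Form the
normal-form game with pure strategy sets $S_i$ and payoffs
\[
v_i(s_1,\ldots,s_m)=\sum_{\vec t\in T}\Pr(\vec t)\,
u_i\bigl(\vec t,(s_j(t_j))_{j\in[m]}\bigr).
\]
These are finite sums of products of computable numbers, so by
Corollary~\ref{cor:nash} this game has a computable equilibrium $x$.

Let $M\in\M$. For almost every $r$, the function $t\mapsto M(t;r)$ on
$T_i$ belongs to $S_i$. Let $\mu_i(M)$ be its distribution. The players'
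random strings are independent of each other and of the types, so
\begin{equation}\label{eq:mixed}
U_i(M_1,\ldots,M_m)=v_i\bigl(\mu_1(M_1),\ldots,\mu_m(M_m)\bigr)
\end{equation}
for every profile of machines in $\M$.

Let $M_i^*$ be the machine that draws $s\in S_i$ from $x_i$ using
Lemma~\ref{lem:sample}, looks up $s(t)$ in a finite table, and outputs it.
(It loops if $s(t)=\omega$, and it outputs the empty string if
$t\notin T_i$.) Then $M_i^*\in\M$ and $\mu_i(M_i^*)=x_i$. By
\eqref{eq:mixed}, every $M'\in\M$ satisfies
\begin{equation}\label{eq:deviate}
U_i(M',\vec M^*_{-i})=v_i(\mu_i(M'),x_{-i})\le v_i(x)=U_i(\vec M^*).
\end{equation}
Hence $\vec M^*$ is a Nash equilibrium of $G$.
\end{proof}

The statement in \citet{HP} speaks of ``a set'' of $B$-bounded machines,
but their proof, like ours, takes the sampling machines to be available.
Some such assumption is necessary: the game of Section~\ref{sec:intro} has
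no equilibrium if $\M$ contains only the two constant machines. The proof
above applies to any set of $B$-bounded machines in which every computable
distribution on $S_i$ is played by some machine.

We turn to games in which computation has a price. Let $\M_0$ be a finite
nonempty set of deterministic machines. Its \emph{computable convex
closure} consists of the machines that work in two stages. The first stage
reads only coin tosses and, with probability $1$, selects some
$M'\in\M_0$. The second stage runs $M'$ on the type and returns its
output. \emph{Randomization is free} if the complexity of such a run is
the complexity of the run of $M'$. The following is
\citet[Theorem~5.4]{HP}.

\begin{thm}\label{thm:free}
Let $G$ be a computable Bayesian machine game with a finite type space, in
which $\M$ is the computable convex closure of a finite nonempty set
$\M_0$ of deterministic machines and randomization is free. Then $G$ has a
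Nash equilibrium.
\end{thm}

\begin{proof}
A machine $s\in\M_0$ reads no coin tosses, so we may write $s(t)$ for its
output and $\cC_j(s,t)$ for its complexity. Form the normal-form game with
$S_i=\M_0$ and
\[
v_i(s_1,\ldots,s_m)=\sum_{\vec t\in T}\Pr(\vec t)\,
u_i\bigl(\vec t,(s_j(t_j))_{j\in[m]},(\cC_j(s_j,t_j))_{j\in[m]}\bigr).
\]
Again the payoffs are computable, so there is a computable equilibrium
$x$. For $M\in\M$, let $\mu_i(M)$ be the distribution of the machine that
$M$ selects. Because randomization is free, \eqref{eq:mixed} holds.
Lemma~\ref{lem:sample} supplies the first stage of a machine $M_i^*\in\M$
with $\mu_i(M_i^*)=x_i$, and \eqref{eq:deviate} completes the proof.
\end{proof}

Halpern and Pass assume that $G$ is computable in their proof of this
theorem, although their statement does not list the assumption. It cannot
be dropped. The selection probabilities of a machine in $\M$ can be
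approximated from below by simulation and sum to $1$, so they are
computable. Hence the game of Section~\ref{sec:intro}, with $\M_0$
consisting of the two constant machines, has no equilibrium when $\alpha$
is not computable.

\section{Conclusion}\label{sec:conclusion}

Both existence theorems follow from Nash's theorem by rounding a smallest
set of parameters. We close with three comments on the method.
\begin{itemize}
\item The argument may start from any equilibrium, and it preserves all
signs. So in a finite normal-form game with computable payoffs, every
equilibrium is a limit of computable equilibria that have the same
supports and the same pure best responses.

\item Proposition~\ref{prop:round} does not require the constraints to be
polynomial, so it applies in cases where the transfer principle does not.
For example, the logit equilibria of \citet{MP} with parameter
$\lambda\ge0$ are the solutions of
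\[
x_{i,s}\sum_{s'}e^{\lambda v_i(s',x_{-i})}=e^{\lambda v_i(s,x_{-i})}
\qquad\text{for all $i$ and $s$,}
\]
and every finite game has one. If $\lambda$ and the payoffs are
computable, it therefore has a computable one.

\item Like the original proof, ours shows that equilibrium machines exist
without giving a procedure that finds them from the game. We do not
compute $d$, or decide which derivatives vanish at $z$. This is
unavoidable, since no algorithm finds an exact equilibrium of every finite
game from approximations to its payoffs (see \citealp{CP}). It would be
interesting to know whether the argument can also simplify the upper bound
that Crook and Pauly prove for that problem.
\end{itemize}

\end{document}
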